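# Tunneling action distribution in a random Gaussian landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vacuum stability in a random Gaussian landscape is often estimated by assuming that tunneling proceeds along the lightest field. We find the large-$N$ limit of the least bounce action $B$ at a typical minimum, with no restriction on the tunneling path. The potential is a smooth isotropic Gaussian function of $N$ canonically normalized fields, its correlation function is independent of $N$, and gravity is neglected. In $d\ge3$ Euclidean dimensions we prove that $B$ is of order $N^{-1/2-|d-4|/4}$ and that the rescaled action converges in distribution. For $d=3$ the limit is the action of an explicit random quartic potential for infinitely many light fields. For $d\ge5$ it is a constant, set by a collective decay channel. For $d=4$ the two channels are of the same order, and $\sqrt N B$ tends to the smaller of a random variable and a constant. With a Gaussian correlation function each channel then dominates in a finite fraction of vacua. With a Lorentzian one the light fields dominate in almost all of them.

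## 1 Introduction

Theories with many scalar fields, such as those suggested by string compactifications, can have a huge number of vacua [1]. The lifetime of a vacuum is controlled by the Euclidean action $B$ of the bounce. One would therefore like to know how $B$ is distributed among the minima when the number of fields $N$ is large.

Greene et al. [2] studied random quartic polynomials numerically and found that $B$ decreases as a power of $N$. See Ref. [3] for a related lower estimate and Ref. [4] for axionic potentials. Dine and Paban [5] attributed the decrease to tunneling along the lightest field, which makes $B$ proportional to the smallest Hessian eigenvalue $\lambda_{\min}$. They noted that a direction involving all the fields would compete if the largest cubic coupling grew like $\sqrt N$, but saw no such growth in their simulations.

For a random Gaussian landscape, Yamada and Vilenkin [6] estimated $\lambda_{\min}\sim N^{-1/2}$ and inferred from the same picture that $B\sim N^{-1/2}$. The picture has been tested numerically for two fields [7]. Cubic expansions along a single mode have also been used for one-dimensional random potentials [8] and for spin glasses [9]. As far as we know, no large-$N$ limit of the least action has been derived, and it has not been established whether the light fields really dominate.

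Here we answer both questions for a smooth isotropic landscape with a fixed correlation function, in flat spacetime, counting all minima with equal weight. We prove the convergence in distribution

$$
N^{3/4}B\to B_W\ \ (d=3),\qquad N^{1/2}B\to\min\{B_W,b_4\}\ \ (d=4),\qquad N^{(d-2)/4}B\to b_d\ \ (d\ge5).
$$

The random variable $B_W$ is the $d$-dimensional bounce action of the effective potential (4.1) for the light fields. The constants $b_d$ arise from bounces that extend over a finite fraction of the correlation length, which we call collective. The case $d=4$ describes quantum tunneling, and $d=3$ describes thermal activation in the same potential.

Thus the exponent of Ref. [6] is correct, but four is exactly the dimension in which the assumption behind it becomes marginal. We show that the assumption fails in a finite fraction of vacua for the Gaussian correlation function. Along the way we find the limiting joint distribution of the smallest Hessian eigenvalues at a minimum.

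The next section specifies the model. In Sec. 3 we study the lower edge of the Hessian spectrum, and in Sec. 4 we derive the effective potential. In Sec. 5 we treat collective tunneling and combine the two channels into the main theorem. Two examples are worked out in Sec. 6, and we conclude in Sec. 7.

## 2 Random Gaussian fields

### 2.1 Correlators

Let $U(\phi)$ be a centered Gaussian field on $\mathbb R^N$ with

$$
\langle U(\phi)U(\phi')\rangle=F\big(|\phi-\phi'|^2/2\big),\qquad F(s)=\int e^{-ts}\,\nu(dt). \tag{2.1}
$$

We assume that $\nu$ is a nonzero positive measure on $(0,\infty)$, independent of $N$, with all moments $m_j=\int t^j\nu(dt)$ finite. By Schoenberg's theorem, this covers every smooth decaying isotropic correlation function that is admissible for all $N$. We choose units with $m_2=1$ and define

$$
\kappa=m_3-1/m_1 .
$$

The Cauchy–Schwarz inequality gives $\kappa\ge0$, with equality only for a Gaussian correlation function.

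Let $\zeta$ be the Hessian at the origin, so that $\langle\zeta_{ij}\zeta_{kl}\rangle=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Put $\tau={\rm Tr}\,\zeta/(N+2)$ and $s=|\phi|^2/2$. Gaussian regression gives

$$
U(\phi)=-\frac{F'(s)}{m_1}\,\phi\cdot\nabla U(0)+\frac12F''(s)\,\zeta(\phi,\phi)+\tau\,[F'(s)-sF''(s)]+Z(\phi), \tag{2.2}
$$

as one checks by correlating both sides with $\nabla U(0)$ and $\zeta$. The residual $Z$ is a rotationally invariant Gaussian field, independent of $\nabla U(0)$ and $\zeta$. Its gradient and Hessian vanish at the origin.

Let $T=\nabla^3Z(0)$ and write $T(x^3)=T(x,x,x)$. Differentiating (2.1) and subtracting the contribution of the gradient, we find

$$
\langle T(x^3)T(y^3)\rangle=6m_3(x\cdot y)^3+9\kappa|x|^2|y|^2\,x\cdot y . \tag{2.3}
$$

This is independent of $N$, so we regard $T$ as the restriction of a single infinite Gaussian array. If $y$ is a unit vector in $\mathbb R^n$, the span of the first $n$ basis vectors, then the variables $T(y,y,e_k)$ with $k>n$ are independent, with variance

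$$
\sigma^2=2m_3+\kappa. \tag{2.4}
$$

We shall use three standard facts about centered Gaussian processes [10, 11]:

- Increasing the variances of all increments increases the expected maximum (Sudakov–Fernique).
- The maximum has Gaussian tails about its mean, governed by the largest pointwise variance.
- The expected maximum of $n$ variables at mutual $L^2$ distances at least $a$ is at least $ca\sqrt{\ln n}$ (Sudakov).

### 2.2 Probability distribution at a minimum

By the Kac–Rice formula [10], the landscape seen from a typical minimum is obtained by setting $\nabla U(0)=0$ in (2.2) and weighting $\zeta$ by $\det\zeta\;\mathbf 1_{\zeta>0}$. Probabilities in this ensemble are fractions of the number density of minima. We impose no condition on the vacuum energy.

Before weighting, $\zeta$ is a matrix from the Gaussian Orthogonal Ensemble (GOE) plus $zI$, where $z$ is an independent standard normal variable. After weighting, $z$ and the eigenvalues $0<\lambda_1<\dots<\lambda_N$ have the joint density

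$$
P\propto\prod_k\lambda_k\prod_{j<k}(\lambda_k-\lambda_j)\,\exp\Big[-\frac14\sum_k(\lambda_k-z)^2-\frac{z^2}2\Big]. \tag{2.5}
$$

We work in the eigenbasis of $\zeta$. In this basis $Z$ has its original distribution and is independent of the eigenvalues.

Set $\xi^N_k=\sqrt N\lambda_k$ and $Q_N(x)=\sum_k\xi_k^Nx_k^2$. We need two rescalings of the potential,

$$
V_N(\phi)=N^{-1/2}[U(\phi)-U(0)],\qquad W_N(x)=N^2V_N(x/\sqrt N).
$$

From (2.2), with $s=|x|^2/2N$,

$$
W_N(x)=\frac12F''(s)Q_N(x)+N^{3/2}\tau\Psi(s)+\frac16T(x^3)+N^{3/2}R(x/\sqrt N). \tag{2.6}
$$

Here $\Psi(s)=-\int_0^stF'''(t)\,dt=m_3s^2/2+O(s^3)$, and $R$ is $Z$ minus its cubic Taylor polynomial.

### 2.3 Bounce action

The Euclidean action is $\int d^dX\,[\frac12|\nabla\varphi|^2+V(\varphi)]$, with $V(0)=0$ at the false vacuum. For $d\ge3$ put $p=2d/(d-2)$ and define

$$
J(V)=\sup\Big\{-\!\int V(\varphi)\ :\ \int|\nabla\varphi|^2\le1\Big\},\qquad B(V)=\frac1d\,[\,pJ(V)]^{1-d/2}. \tag{2.7}
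$$

The supremum is over compactly supported Lipschitz configurations. This is the reduced problem of Coleman, Glaser and Martin [12]. Suppose that $V$ is smooth, has a nondegenerate minimum at the origin, is somewhere negative, and grows more slowly than $|\phi|^p$. Then $B(V)$ is the least action of a nontrivial solution [13, 14]. These conditions hold almost surely for $U-U(0)$, and we write $B=B(U-U(0))$.

We write $J(V;r)$ when the supremum is restricted to $|\varphi|\le r$. Both functionals are nonnegative, convex in $V$, and decreasing in $V$. A dilation of $X$ gives

$$
-\int V(\varphi)\le J(V)\,\|\nabla\varphi\|_2^p , \tag{2.8}
$$

and likewise for $J(V;r)$. It also gives $J(cV(\cdot/a))=ca^{-p}J(V)$, so that

$$
J(U-U(0))=N^{1/2}J(V_N)=N^{(p-3)/2}J(W_N). \tag{2.9}
$$

The Sobolev inequality for $|\varphi|$ shows that $J(-|\phi|^p)$ is finite and independent of $N$. For $d=4$ it equals $3/(32\pi^2)$ [15]. The potential $-\kappa|\phi|^4/8$ therefore has

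$$
J_F=\frac{3\kappa}{256\pi^2},\qquad B_F=\frac{16\pi^2}{3\kappa}, \tag{2.10}
$$

the action of the Fubini instanton [16]. We set $B_F=\infty$ if $\kappa=0$.

## 3 Smallest Hessian eigenvalues

In this section we find the limit of the eigenvalues $\xi_k^N$ and of the sum $S_N=\sum_k1/\xi^N_k$. The sum is needed to integrate out the heavy fields.

### 3.1 Bulk of the spectrum

We first justify the shifted semicircle of Ref. [17] in the form we need. As in Ref. [18], Eq. (2.5) says that $-z,\lambda_1-z,\dots,\lambda_N-z$ are the eigenvalues of a GOE matrix of size $N+1$, weighted by $e^{-z^2/4}\le1$. In the GOE we have $z/\sqrt N\to2$, so the mean weight is at least $e^{-N-o(N)}$.

Deviations from the semicircle law have GOE probability at most $e^{-cN^2}$ [19], so that law survives the weighting. This forces $\hat z=z/\sqrt N\ge2-o(1)$. The weight itself gives ${\rm Prob}(|\hat z|>y)\le e^{-N(y^2/4-1-o(1))}$. Hence $\hat z\to2$, with bounded moments.

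To exclude outliers we use Hargé's inequality [20]. It states that if $Y$ has a log-concave density relative to the law of a centered Gaussian vector $Y_0$, then $\langle g(Y-\langle Y\rangle)\rangle\le\langle g(Y_0)\rangle$ for convex $g$. The weight $\det\zeta\,\mathbf 1_{\zeta>0}$ is log-concave, and $\langle\zeta\rangle\propto I$. Taking $g=(\lambda_{\max}-\lambda_{\min}-4\sqrt N)_+$, we see that the spectrum has width at most $(4+o(1))\sqrt N$. Thus, in probability,

$$
\max_k\big|\xi^N_k/N-\ell(k/N)\big|\to0,\qquad \tau/\sqrt N\to2. \tag{3.1}
$$

Here $\ell$ is the quantile function of the semicircle on $[0,4]$. It satisfies $\ell(\eta)\asymp\eta^{2/3}$ and $\int_0^1d\eta/\ell(\eta)=1$.

### 3.2 A sum rule

Next we derive moment bounds from loop equations, in the spirit of Ref. [21]. Write (2.5) as $e^{-H}$ in the variables $\xi^N_k,\hat z$. For a vector field $A$ put $L=\nabla\cdot A-A\cdot\nabla H$. The density vanishes on the boundary of its domain, so integration by parts gives

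$$
\langle L\rangle=0,\qquad\langle L^2\rangle=\langle\partial_aA_b\,\partial_bA_a+A_aA_b\,\partial_a\partial_bH\rangle .
$$

We use $A=\sum_kf(\xi_k^N)\,\partial/\partial\xi_k^N+N^{-1}\partial/\partial\hat z$. The choice $f=1$ gives $\langle S_N\rangle=\langle\hat z\rangle\to2$. The choice $f(\xi)=\xi/(\xi+t)$, with $t\ge1$ and $G_j=\sum_k(\xi^N_k+t)^{-j}$, gives

$$
\begin{aligned}
L&=\frac t2\big[G_1^2+G_2+1-(\hat z+t/N)G_1\big]+G_1-\hat z,\\
\langle L^2\rangle&=\Big\langle\frac{t^2}2\big(G_2^2+G_4+G_2/N\big)+G_2\Big\rangle+\frac1N .
\end{aligned}\tag{3.2}
$$

At fixed $t$, the first line implies $\langle L^2\rangle\ge c\langle G_1^4\rangle-C$, and the second implies $\langle L^2\rangle\le C(1+\langle G_1^2\rangle)$. Hence $\langle G_1^4\rangle$ is bounded in $N$. In particular, the quantity averaged on the right of the second line is uniformly integrable.

Since $1/\xi_k^N\le S_N/k$, we may pass to a subsequence along which $(S_N,1/\xi_1^N,1/\xi_2^N,\dots)$ converges in distribution. By Skorokhod's theorem we may take the convergence to be almost sure. Write

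$$
\xi_k^N\to\xi_k\in(0,\infty],\qquad S_N\to\gamma+\sum_k1/\xi_k,
$$

with a random $\gamma\ge0$. The same bound on $1/\xi_k^N$ lets us take termwise limits in any sum whose terms are $O((\xi_k^N)^{-2})$. Thus $G_2$ and $G_4$ converge termwise, and $G_1\to\gamma+h$, where $h(t)=\sum_k(\xi_k+t)^{-1}$.

In the limit, $G_4\le G_2^2$ and $tG_2\le h$. Fatou's lemma applied to (3.2) yields

$$
\Big\langle\Big[\frac t2\big((\gamma-1+h)^2+G_2\big)+\gamma+h-2\Big]^2\Big\rangle\le\langle h^2+h/t\rangle .
$$

As $t\to\infty$ the right side tends to zero by dominated convergence. The bracket on the left diverges wherever $\gamma\ne1$. Therefore $\gamma=1$ almost surely, and the inequality implies

$$
\big\langle(th^2/2-1)^2\big\rangle^{1/2}\le3\langle h^2\rangle^{1/2}+1/t .
$$

This gives first $\langle h^2\rangle\le C/t$ and then $\langle(th^2/2-1)^2\rangle\le C/t$. The Borel–Cantelli lemma along $t=n^2$, together with the monotonicity of $h$, shows that $h(t)\sim\sqrt{2/t}$ almost surely. By Karamata's Tauberian theorem for Stieltjes transforms [22], this is equivalent to $\#\{k:\xi_k\le t\}\sim2\sqrt{2t}/\pi$. Hence

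$$
\xi_k\sim\pi^2k^2/8\qquad\text{almost surely.} \tag{3.3}
$$

### 3.3 Limiting distribution

We now show that the limit does not depend on the subsequence. Given $\hat z$ and all $\xi_j^N$ with $j>K$, the first $K$ eigenvalues have a density on $x_i>0$ proportional to

$$
\prod_{i<j\le K}(x_j-x_i)_+\prod_{i\le K}x_i\,\omega(x_i), \tag{3.4}
$$

where $\omega(x)=e^{\hat zx/2-x^2/4N}\prod_{j>K}(1-x/\xi^N_j)_+$. In the limit the product acquires a factor $e^{-\gamma x}$, which cancels $e^{\hat zx/2}\to e^x$. The conditional densities converge in $L^1$ by bounded convergence. The limiting sequence therefore has conditional densities (3.4) with

$$
\omega(x)=\prod_{j>K}(1-x/\xi_j)_+ . \tag{3.5}
$$

This property is preserved when all $\xi_j$ are multiplied by a constant.

The density (3.4) is log-supermodular, because $(x_j-x_i)_+$ is a log-concave function of a difference. By the FKG inequality [23], increasing functions are then positively correlated. Lowering the $\xi_j$ with $j>K$ multiplies the density by a decreasing function. It therefore lowers the conditional mean of every increasing function of $x_1,\dots,x_K$.

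Let $\xi$ and $\xi'$ be independent sequences satisfying (3.3)–(3.5), and let $\epsilon>0$. By (3.3), the probability that $\xi_j\le(1+\epsilon)\xi_j'$ for all $j>K$ tends to one as $K\to\infty$. Conditioning on these tails, we obtain $\langle\Phi(\xi)\rangle\le\langle\Phi((1+\epsilon)\xi')\rangle$ for every bounded continuous increasing function $\Phi$ of finitely many coordinates. Letting $\epsilon\to0$ and exchanging the sequences shows that they have the same distribution. Consequently, along the full sequence and jointly in distribution,

$$
\xi_k^N\to\xi_k\quad(k\ge1),\qquad S_N\to1+\sum_k1/\xi_k . \tag{3.6}
$$

To identify the limit, let $M$ be an $N\times(N+3)$ matrix of independent standard normal entries. The eigenvalues of $(N/2)MM^T$ have a density proportional to $\prod_k\xi_ke^{-\xi_k/N}\prod_{j<k}(\xi_k-\xi_j)$. For this ensemble the same vector fields, without the $\hat z$ component, give $\langle S_N\rangle=1$ and

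$$
L=\frac t2(G_1^2+G_2)+\Big(1+\frac tN\Big)G_1-1,\qquad \langle L^2\rangle=\Big\langle\frac{t^2}2(G_2^2+G_4)+G_2\Big\rangle .
$$

The preceding argument now yields $\gamma=0$ and again (3.3)–(3.5). So $(\xi_k)$ is the hard-edge limit of these real Wishart matrices [24, 25].

The distribution of its first point is classical. Shifting all Wishart eigenvalues by $t$ and expanding the resulting characteristic polynomial in principal minors gives the gap probability $e^{-t}\sum_k\binom Nk(2t/N)^k/(k+1)!$. Therefore

$$
{\rm Prob}(\xi_1>t)=e^{-t}\sum_{k\ge0}\frac{(2t)^k}{k!\,(k+1)!}=e^{-t}\,\frac{I_1(2\sqrt{2t})}{\sqrt{2t}}. \tag{3.7}
$$

In our units the estimate of Ref. [6] is $e^{-t}$. It has the correct scale but misses the Bessel factor.

From now on we realize all $N$ on one probability space, with a common $T$, so that (3.1) and (3.6) hold almost surely. Writing $S_N(a,b)=\sum_{a<k\le b}1/\xi^N_k$ and $\theta(\eta)=\int_\eta^1dt/\ell(t)$, we have

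$$
S_N(\eta N,N)\to\theta(\eta),\qquad S_N(K,\eta N)\to\sum_{k>K}1/\xi_k+1-\theta(\eta). \tag{3.8}
$$

The last expression is small when $K$ is large and $\eta$ is small.

## 4 Tunneling along the light fields

We shall show that near a typical vacuum, bounces see the effective potential

$$
W(x)=\frac12Q(x)+\frac16T(x^3)-\frac\kappa8|x|^4,\qquad Q(x)=\sum_{k\ge1}\xi_kx_k^2 . \tag{4.1}
$$

Here $(\xi_k)$ and $T$ are independent, and $x$ has finitely many nonzero components. We define $J(W)$ as the supremum over $K$ of $J(W|_{\mathbb R^K})$, and we set $B_W=B(W)$.

### 4.1 Bounds on the couplings

Let $\|\cdot\|_n$ be the norm of a symmetric multilinear form restricted to $\mathbb R^n$. This norm is attained on the diagonal. Since $Z$ is a regression residual, the increments of $\nabla^jZ(\phi)(e,\dots,e)$ have no larger variance than those for the unconditioned field $U$. For unit vectors $e,e'$ this variance is at most $C_j(|\phi-\phi'|^2+|e-e'|^2)$, uniformly in $N$. Comparison with a linear Gaussian function gives

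$$
\Big\langle\sup_{\phi\in\mathbb R^n,\,|\phi|\le r}\|\nabla^jZ(\phi)\|_n\Big\rangle\le C_j(1+r)\sqrt n .
$$

We combine this with Gaussian concentration and a union bound over the integers $n$ and $r$. Outside an event of arbitrarily small probability, there is then a constant $C$, independent of $N$, such that

$$
\|T\|_n\le C\sqrt n,\qquad\sup_{\phi\in\mathbb R^n,\,|\phi|\le1}\|\nabla^4Z(\phi)\|_n\le C\sqrt n,\qquad|\nabla V_N(\phi)|\le C|\phi| \tag{4.2}
$$

for all $n$ and $\phi$. For the last bound we used $j=2$ inside the unit ball and $j=1$ outside it, as well as (3.1) and the boundedness of $F''$ and $sF'''$.

All limits below are in probability. We may therefore assume (4.2), $S_N\le C$ and $\lambda_N\le5\sqrt N$. In the same way, we absorb almost surely finite random constants into $C$.

The key estimate controls the cubic term by the quadratic one. Let $x\in\mathbb R^m$ with $m\le N$, and let $u$ be its projection on $\mathbb R^K$. Then

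$$
|T(x^3)-T(u^3)|\le C\,S_N(K/2,m)^{1/2}\,Q_N(x-u)^{1/2}\,|x|^2 . \tag{4.3}
$$

Indeed, let $x^{(i)}$ be the projection of $x$ on $\mathbb R^{n_i}$, where $n_i=2^iK$. By telescoping and (4.2), the left side is at most $C|x|^2\sum_{n_i<m}\sqrt{n_i}\,|x^{(i+1)}-x^{(i)}|$. Now apply the Cauchy–Schwarz inequality, using

$$
\sum_{n_i<m}\xi^N_{n_i}|x^{(i+1)}-x^{(i)}|^2\le Q_N(x-u),\qquad n_i/\xi^N_{n_i}\le2S_N(n_i/2,n_i).
$$

The same proof applies to the limiting sequence $(\xi_k)$. Taking $K=1$ and bounding $T_{111}x_1^3$ directly, we get $|T(x^3)|\le CQ_N(x)^{1/2}|x|^2$.

For $|x|\le\sqrt N$, the second and fourth terms of (2.6) are $O(|x|^4)$, and so is $(F''(s)-1)Q_N$. For $|x|\ge\sqrt N$, both $|W_N|$ and $Q_N$ are at most $CN|x|^2\le C|x|^4$. Hence, for all $x$,

$$
\tfrac14Q_N(x)-C|x|^4\le W_N(x)\le Q_N(x)+C|x|^4 . \tag{4.4}
$$

The same bounds hold for $W$ and $Q$. For $d=3,4$ they imply $W\ge-C|x|^p$, so $J(W)<\infty$. Also $J(W)>0$, since $T_{111}\neq0$ makes $W$ negative somewhere.

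### 4.2 Lower bound on the potential

Fix a small $\epsilon>0$ and put $n=\lfloor\eta N\rfloor$. Split $x=u+v+w$ into its components with $k\le K$, with $K<k\le n$, and with $k>n$. Let $y=u+v$, and suppose that $|x|\le r\sqrt N$. We choose $K$ large and $\eta$ small, then $r$ small, and finally $N$ large. The following estimates then hold with probability arbitrarily close to one.

By (3.1), the first two terms of (2.6) add up to at least

$$
(\tfrac12-\epsilon)Q_N(x)+(\tfrac14m_3-\epsilon)|x|^4 . \tag{4.5}
$$

Also $Q_N(w)\ge\frac12\ell(\eta)N|w|^2$. From (3.8), (4.2) and (4.3),

$$
\begin{aligned}
|T(y^3)-T(u^3)|&\le\epsilon\,[Q_N(v)+|x|^4],\\
|T(x^3)-T(y^3)-3T(y,y,w)|&\le C\sqrt N|x||w|^2\le\epsilon\,Q_N(w),\\
N^{3/2}|R(x/\sqrt N)|&\le C\sqrt{n/N}\,|y|^4+C|x|^3|w|\le\epsilon\,[Q_N(w)+|x|^4].
\end{aligned}\tag{4.6}
$$

In the last line we bounded $R$ at $y/\sqrt N$ and its variation along $w$ separately. We then used $|x|^3|w|\le r(N|w|^2+|x|^4)$.

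The remaining coupling $T(y,y,w)$ is not small, and we need its sharp size. For a unit vector $y\in\mathbb R^n$, let $Y(y)$ have components $T(y,y,e_k)/\sqrt{\xi_k^N}$, $k>n$. Take an $\alpha$-net of the unit sphere with at most $(3/\alpha)^n$ points. Since $Y$ is quadratic in $y$, the supremum of $|Y|$ is at most $(1-2\alpha)^{-1}$ times its maximum on the net. Equation (2.4), concentration and a union bound give, with probability tending to one,

$$
\sup_{|y|=1}|Y(y)|\le\frac\sigma{1-2\alpha}\Big[\sqrt{S_N(n,N)}+2\sqrt{n\ln(3/\alpha)/\xi_n^N}\Big].
$$

Here $S_N(n,N)\to\theta(\eta)\le1$ and $n/\xi^N_n\to\eta/\ell(\eta)=O(\eta^{1/3})$. Choosing first $\alpha$ and then $\eta$ small, we get $|T(y,y,w)|\le(\sigma+\epsilon)|y|^2Q_N(w)^{1/2}$. It follows that

$$
\tfrac12T(y,y,w)\ge-(\tfrac12-4\epsilon)Q_N(w)-\frac{(\sigma+\epsilon)^2}{8(1-8\epsilon)}|x|^4 . \tag{4.7}
$$

The quartic terms in (4.5) and (4.7) combine to $m_3/4-\sigma^2/8=-\kappa/8$, up to $O(\epsilon)$. Adding all the estimates,

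$$
W_N(x)\ge(\tfrac12-2\epsilon)Q_N(y)+\epsilon Q_N(w)+\tfrac16T(u^3)-[\kappa/8+O(\epsilon)]\,|x|^4 .
$$

Define $\tilde x=u+|v+w|\,e_{K+1}$. The map $x\mapsto\tilde x$ preserves norms and does not increase distances. For large $N$ the first two terms above are at least $(\frac12-3\epsilon)Q(\tilde x)$. By (4.3), we may replace $T(u^3)$ with $T(\tilde x^3)$ at a cost $\epsilon[Q(\tilde x)+|x|^4]$. After renaming $\epsilon$,

$$
W_N(x)\ge W(\tilde x)-\epsilon\,[Q(\tilde x)+|\tilde x|^4]\qquad\text{for }|x|\le r\sqrt N . \tag{4.8}
$$

### 4.3 Action of small bounces

A matching upper bound on the potential is obtained by letting the heavy fields adjust. Fix $K$ and $\eta$. For $u$ in a bounded subset of $\mathbb R^K$, set

$$
w_k(u)=-\frac{T(u,u,e_k)}{2\xi_k^N},\qquad k>n .
$$

By (4.2), both $w$ and its derivative are $O(N^{-1/2})$. We have $\frac12T(u,u,w)=-Q_N(w)$. The law of large numbers and (3.8) give $Q_N(w)\to\frac14\sigma^2\theta(\eta)|u|^4$, uniformly in $u$ because $Q_N(w(u))$ is a quartic polynomial in $K$ variables. The cubic terms of higher order in $w$ and the remainder tend to zero, by the first inequalities in the last two lines of (4.6), with $K$ in place of $n$. Hence, uniformly on bounded sets,

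$$
W_N(u+w(u))\to W(u)+\tfrac18\sigma^2[1-\theta(\eta)]\,|u|^4 .
$$

Apply this to $\psi+w(\psi)$, where $\psi$ is an $\mathbb R^K$-valued configuration with $\|\nabla\psi\|_2<1$. Countably many such $\psi$ determine $J(W)$, and $\eta$ is arbitrary. Thus, for $d=3,4$,

$$
J(W_N;r_N\sqrt N)\ge J(W)-o(1)\qquad\text{whenever } r_N\sqrt N\to\infty. \tag{4.9}
$$

For the opposite inequality, put $D=Q+|x|^4+|x|^p$. By (4.4), $J(W-D/8)$ is finite, so convexity gives

$$
J(W-\epsilon D)\le J(W)+8\epsilon J(W-D/8)\le J(W)+C\epsilon .
$$

The map $x\mapsto\tilde x$ does not increase the gradient energy. Equation (4.8) therefore implies

$$
J(W_N;r\sqrt N)\le J(W)+C\epsilon . \tag{4.10}
$$

For $d=3$ we can drop the restriction on $|x|$. In that case $D$ contains $|x|^6$, so by (4.4) the inequality $W_N(x)\ge(W-\epsilon D)(\tilde x)$ also holds for $|x|\ge r\sqrt N$ once $N$ is large. We conclude that

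$$
J(W_N)\to J(W)\qquad(d=3). \tag{4.11}
$$

### 4.4 Range of the action in four dimensions

For $d=4$ we shall need the following properties:

$$
B_W<B_F\ \text{ almost surely},\qquad\operatorname{ess\,inf}B_W=0,\qquad\operatorname{ess\,sup}B_W=B_F . \tag{4.12}
$$

For the first we follow Brezis and Nirenberg [26]. Take

$$
\psi_t\propto\Big[\frac t{t^2+|X|^2}-\frac t{t^2+1}\Big]_+,\qquad\|\nabla\psi_t\|_2=1 .
$$

As $t\to0$ we have $\int\psi_t^4=3/(32\pi^2)-O(t^2)$, $\int\psi_t^2=O(t^2\ln(1/t))$ and $\int\psi_t^3\ge ct$. Use the configuration $\pm\psi_te_1$, with the sign that makes the cubic term negative. For small $t$ that term outweighs the other corrections, so $J(W)>J_F$.

The same configuration at fixed $t$ shows that $J(W)\to\infty$ as $|T_{111}|\to\infty$ at fixed $\xi_1$. This proves the second property.

For the third, fix $(\xi_k)$ and consider the norm $\|T\|_*=\sup_x|T(x^3)|/(Q(x)^{1/2}|x|^2)$. By (4.3), $T$ is the limit of its finite truncations in this norm. It is thus a centered Gaussian vector in a separable Banach space, so $\|T\|_*\le\epsilon$ has positive probability for every $\epsilon>0$. On that event $W\ge-(\kappa/8+\epsilon^2/72)|x|^4$, and hence $J(W)\le J_F+C\epsilon^2$.

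## 5 Collective tunneling

In this section $d\ge4$, so that $2<p\le4$. Let $\chi$ vanish on $[0,1]$, equal one on $[2,\infty)$, and be linear in between. We remove the neighborhood of the vacuum by setting

$$
V_N^\delta(\phi)=\chi(|\phi|/\delta)\,V_N(\phi).
$$

We first show that $J(V_N^\delta)$ has a deterministic limit, and then restore the region that was removed.

### 5.1 The large $N$ limit

Define $\hat U$ by (2.2) with zero gradient, the same $Z$, and an unweighted Hessian having the same ordered eigenbasis. After a uniformly random rotation, $\hat U$ is a centered Gaussian field with

$$
\langle\hat U(\phi)\hat U(\phi')\rangle=F(s+s'-\phi\cdot\phi')-\frac{F'(s)F'(s')}{m_1}\,\phi\cdot\phi'. \tag{5.1}
$$

At fixed $s$ and $s'$, this is a convex function of $\phi\cdot\phi'$. By (3.1), the two Hessians differ by $2\sqrt N I$, up to $o(\sqrt N)$ in operator norm. Since $F'$ and $sF''$ are bounded,

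$$
V_N(\phi)=N^{-1/2}\hat U(\phi)+2[F'(s)+m_1]+o(1) \tag{5.2}
$$

uniformly in $\phi$.

Next we reduce the variational problem to finitely many points. Let $\|\nabla\varphi\|_2\le1$. Divide $\mathbb R^d$ into cubes of side $\Delta$, and let $\bar\varphi$ equal the average of $\varphi$ on each cube. The Poincaré and Sobolev inequalities give $\|\varphi-\bar\varphi\|_2\le C_d\Delta$ and $\|\bar\varphi\|_p\le\|\varphi\|_p\le C_d$. Equation (4.2) gives $|\nabla V_N^\delta(\phi)|\le C_\delta|\phi|^{p/2}$. By the Cauchy–Schwarz inequality,

$$
\Big|\int V_N^\delta(\varphi)-\int V_N^\delta(\bar\varphi)\Big|\le C_\delta\Delta . \tag{5.3}
$$

The cube averages are bounded independently of $N$, and at most $n=n(d,\delta,\Delta)$ of them exceed $\delta$ in norm. List these as $\phi_1,\dots,\phi_n$, padding with zeros. Let $\mathcal G$ be the set of Gram matrices $(\phi_i\cdot\phi_j)$ that arise in this way.

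The set $\mathcal G$ is the same for all $N\ge n$. Indeed, projecting $\varphi$ on the span of the list leaves the list unchanged and does not increase the gradient energy. By rotational invariance of the constraint, (5.3) says that $J(V_N^\delta)$ is within $C_\delta\Delta$ of

$$
\sup_{\Gamma\in\mathcal G}\ \max_{(\phi_i\cdot\phi_j)=\Gamma}\Big[-\Delta^d\sum_iV_N^\delta(\phi_i)\Big]. \tag{5.4}
$$

The lists with Gram matrix $\Gamma$ are the columns of $O\Gamma^{1/2}$ with $O^TO=I$. The inner maximum is therefore Lipschitz in $\Gamma^{1/2}$ on the bounded set $\mathcal G$, uniformly in $N$. So it suffices to prove its convergence for each $\Gamma$. By (5.2) and the symmetry $\hat U\to-\hat U$, we need the convergence of $M_N/N$, where

$$
M_N=\max_{(\phi_i\cdot\phi_j)=\Gamma}\sqrt N\sum_ic_i\hat U(\phi_i),\qquad c_i=\chi(\sqrt{\Gamma_{ii}}/\delta)\ge0 .
$$

This is a spin glass ground state problem, and we use the superadditivity argument of Guerra and Toninelli [27]. The process being maximized has covariance $N\mathcal C$, where $\mathcal C$ is a function of the overlaps $\phi_i\cdot\phi_j'$. By (5.1), $\mathcal C$ is convex and independent of $N$.

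For $N=N_1+N_2$ with $N_1,N_2\ge n$, restrict the maximum to lists

$$
\phi_i=\big(\sqrt{N_1/N}\,\phi_i^{(1)},\ \sqrt{N_2/N}\,\phi_i^{(2)}\big),
$$

where both $\phi^{(1)}$ and $\phi^{(2)}$ have Gram matrix $\Gamma$. Compare the restricted process with the sum of two independent processes of sizes $N_1$ and $N_2$. The variances are equal, and by convexity the covariances of the restricted process are no larger. The Sudakov–Fernique inequality gives

$$
\langle M_N\rangle\ge\langle M_{N_1}\rangle+\langle M_{N_2}\rangle .
$$

Since $\langle M_N\rangle=O(N)$, Fekete's lemma shows that $\langle M_N\rangle/N$ converges. By concentration, so does $M_N/N$. Thus (5.4) has a deterministic limit. Letting $\Delta\to0$, we find a constant $j(\delta)$ such that

$$
J(V_N^\delta)\to j(\delta). \tag{5.5}
$$

We also need bounds on $j(\delta)$. Put $q(\phi)=\zeta(\phi,\phi)/\sqrt N$. Using (4.4) for $|\phi|\le1$ and (4.2) for $|\phi|\ge1$, we have

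$$
\tfrac14q(\phi)-C|\phi|^p\le V_N(\phi)\le q(\phi)+C|\phi|^p . \tag{5.6}
$$

Hence $j(\delta)\le C$, uniformly in $\delta$.

For a lower bound, note that a ball of radius $\rho$ in $\mathbb R^N$ contains at least $\rho^N$ points at mutual distances at least one. By Sudakov's inequality and concentration, the unconditioned field takes a value below $-c\sqrt{N\ln\rho}$ in this ball, with probability tending to one. The gradient term in (2.2) is $O(\sqrt N)$ uniformly in $\phi$. So by (5.2), for a large fixed $\rho$ there is a point $\phi_*$ with $|\phi_*|\le\rho$ and $V_N(\phi_*)\le-1$. By (4.2), $|\phi_*|\geq 2\delta$ when $\delta$ is small.

Take $\varphi=\phi_*$ for $|X|\le a$, and let it fall linearly to zero at $|X|=a+1$. Then $-\int V_N^\delta(\varphi)\ge ca^d-C\rho^2a^{d-1}$, which exceeds one for a large fixed $a$. Equation (2.8) now shows that $j(\delta)\ge c>0$ for all small $\delta$.

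### 5.2 Separation of the two channels

We show that nothing is gained by combining small and large field values in one bounce. The argument is a quantitative version of the splitting used in concentration compactness [28].

Let $(V',V'')$ be either $(V_N,V_N^\delta)$ or $(V_N^\delta,V_N)$, and let $r\ge100\delta$. Suppose that $\|\nabla\varphi\|_2\le1$ and $\int V'(\varphi)\le0$. By (5.6), the function $V'+C|\phi|^p$ is nonnegative everywhere and is at least $q/4$ for $|\phi|\ge2\delta$. The Sobolev inequality then gives

$$
\int_{|\varphi|\ge2\delta}\big[\,|\nabla\varphi|^2+q(\varphi)+|\varphi|^p\,\big]\le C .
$$

The interval $[2\delta,r]$ contains at least $c\ln(r/\delta)$ disjoint intervals $[a,4a)$. For one of them, the region $a\le|\varphi|<4a$ contributes at most $\beta=C/\ln(r/\delta)$ to this integral. Define

$$
\varphi_1=[1-\chi(|\varphi|/a)]\,\varphi,\qquad\varphi_2=\chi(|\varphi|/2a)\,\varphi .
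$$

Outside that region, one of these equals $\varphi$ and the other vanishes. Inside it, $|\nabla\varphi_i|\le3|\nabla\varphi|$. There both potentials, evaluated at $\varphi$, $\varphi_1$ or $\varphi_2$, are bounded in modulus by $q(\varphi)+C|\varphi|^p$. Since $V'=V''$ for $|\phi|\ge2\delta$, we obtain

$$
\|\nabla\varphi_1\|_2^2+\|\nabla\varphi_2\|_2^2\le1+C\beta,\qquad
-\!\int V'(\varphi)\le-\!\int V'(\varphi_1)-\!\int V''(\varphi_2)+C\beta .
$$

Now $|\varphi_1|\le r$. Applying (2.8) to each piece and using $p>2$ gives

$$
J(V')\le\max\{J(V';r),\,J(V'')\}+\frac C{\ln(r/\delta)} . \tag{5.7}
$$

### 5.3 Distribution of the action

For $d\ge5$, Eq. (4.4) gives $V'\ge-C|\phi|^4$, and therefore $J(V';r)\le Cr^{4-p}$. Using (5.7) in both directions,

$$
|J(V_N)-J(V_N^\delta)|\le Cr^{4-p}+C/\ln(r/\delta).
$$

Let $j_d\in(0,\infty)$ be a limit point of $j(\delta)$ as $\delta\to0$. We take $N\to\infty$, then $\delta\to0$ along the corresponding sequence, and then $r\to0$. The result is $J(V_N)\to j_d$.

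For $d=4$ we have $J(V_N;r)=J(W_N;r\sqrt N)$. Given $\epsilon$, choose $r$ as in Sec. 4.2. Equations (4.10), (5.5) and (5.7) give, for large $N$,

$$
J(V_N)\le\max\{J(W),j(\delta)\}+C\epsilon+C/\ln(r/\delta).
$$

In the other direction, consider (4.8) for $\delta\sqrt N\le|x|\le r\sqrt N$. The cubic term of $W(\tilde x)$ is negligible there, since $K$ is fixed. Hence $V_N^\delta\ge-(\kappa/8+2\epsilon)|\phi|^4$ for $|\phi|\le r$ and large $N$, so that $J(V_N^\delta;r)\le J_F+C\epsilon$.

By (4.9) and (4.12), we have $J(V_N)\ge J(W)-o(1)\ge J_F-o(1)$. Equation (5.7) with $V'=V_N^\delta$ therefore yields

$$
J(V_N)\ge\max\{J(W),j(\delta)\}-C\epsilon-C/\ln(r/\delta).
$$

Taking limits as before, we find $J(V_N)\to\max\{J(W),j_4\}$. Since $J(W)>J_F$, we may and do replace $j_4$ with $\max\{j_4,J_F\}$.

Set $b_d=d^{-1}(pj_d)^{1-d/2}$. Together with (2.7), (2.9) and (4.9)–(4.12), these limits prove the following.

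**Theorem.** *Let $F$ satisfy the assumptions of Sec. 2.1, and let $B$ be the least bounce action at a typical minimum. Let $B_{\rm light}$ be the action obtained from (2.7) using only configurations with $|\varphi|\le r_N$, where $r_N\to0$ and $r_N\sqrt N\to\infty$. There are constants $0<b_d<\infty$, depending only on $d$ and $F$, such that in distribution, as $N\to\infty$,*

$$
\begin{aligned}
d=3:&\quad N^{3/4}(B_{\rm light},B)\to(B_W,B_W),\\
d=4:&\quad N^{1/2}(B_{\rm light},B)\to\big(B_W,\min\{B_W,b_4\}\big),\\
d\ge5:&\quad N^{(d-2)/4}B\to b_d,\qquad B/B_{\rm light}\to0 .
\end{aligned}
$$

*Here $0<B_W<\infty$ almost surely. For $d=4$ we have $b_4\le B_F=16\pi^2/(3\kappa)$, and the support of the limiting distribution of $\sqrt NB$ has endpoints $0$ and $b_4$. This distribution has an atom at $b_4$ if and only if $b_4<B_F$.*

## 6 Some applications to vacuum stability

We now set $d=4$ and show that both alternatives in the theorem occur. For the correlation function $U_0^2F(|\phi-\phi'|^2/2\Lambda^2)$, all actions should be multiplied by $\Lambda^4/U_0$.

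### 6.1 Gaussian correlation function

For $F(s)=e^{-s}$ we have $\kappa=0$. The quartic term generated by the heavy fields exactly cancels the one in (2.6), so $W$ is cubic.

By (4.12), $B_W$ takes arbitrarily small and arbitrarily large values, while $0<b_4<\infty$. Each channel therefore dominates in a finite fraction of vacua. Where $B_W>b_4$, an optimal bounce must leave the neighborhood of the vacuum. All such vacua have the same leading action $b_4/\sqrt N$, whatever their lightest masses.

Even for the light fields, a straight tunneling path is a poor approximation. By (2.6), along the lightest eigenvector

$$
W_N(ue_1)\to\tfrac12\xi_1u^2+\tfrac16T_{111}u^3+\tfrac14u^4 ,
$$

where $T_{111}=\sqrt6\,g$ and $g$ is standard normal. This polynomial is nowhere negative if $g^2\le3\xi_1$. By (3.7), that happens with probability

$$
\sqrt{\frac35}\,\sum_{k\ge0}\Big(\frac25\Big)^k\frac{(2k-1)!!}{k!\,(k+1)!}\approx0.97 .
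$$

Thus in about 97% of vacua, the straight line offers no exit at distances of order $N^{-1/2}$. The exit is opened by the small displacement $w(u)$ of the heavy fields.

### 6.2 Lorentzian correlation function

For $F(s)=1/[2(1+s)]$ we have $m_j=j!/2$ and $\kappa=1$. On the sphere $|\phi|^2=2s$, the convexity of (5.1) implies

$$
\big\langle[\hat U(\phi)-\hat U(\phi')]^2\big\rangle\le\big[m_1-F'(s)^2/m_1\big]\,|\phi-\phi'|^2 .
$$

Comparing $\hat U$ with a linear Gaussian function, and using concentration and (5.2), we find

$$
\begin{aligned}
\min_{|\phi|^2=2s}V_N&\ge1-(1+s)^{-2}-\sqrt{s\,[1-(1+s)^{-4}]}-o(1)\\
&=\frac s{(1+s)^2}\Big[2+s-\sqrt{4+6s+4s^2+s^3}\Big]-o(1).
\end{aligned}
$$

The last square root is at most $2+\frac32s+s^2$. The minimum is therefore at least $-s^2/2-o(1)=-|\phi|^4/8-o(1)$.

By (4.2), this bound is uniform over compact ranges of $|\phi|$. For large $|\phi|$ it follows from $V_N\ge-C|\phi|^2$. Hence $V_N^\delta\ge-(\frac18+o(1))|\phi|^4$ everywhere, and $j(\delta)\le J_F$ for every $\delta$. Consequently

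$$
b_4=B_F=\frac{16\pi^2}3,\qquad\sqrt NB\to B_W,\qquad B_{\rm light}/B\to1 .
$$

In this landscape the light fields determine the leading action in almost all vacua.

## 7 Conclusions

We have found the large-$N$ distribution of the least bounce action at a typical minimum of a smooth isotropic Gaussian landscape with a fixed correlation function. Two decay channels contribute. The light fields tunnel over a distance of order $N^{-1/2}$ in the effective potential (4.1), whose masses form a Wishart hard edge. Collective tunneling covers a finite fraction of the correlation length, and its action does not fluctuate at leading order.

The first channel dominates for $d=3$ and the second for $d\ge5$. In four dimensions they have the same scaling, and the outcome depends on the correlation function. For every correlation function in our class, the limit of $\sqrt NB$ is bounded. In particular, an accidentally small cubic coupling of the lightest field cannot raise the limiting action above $b_4$.

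We have not evaluated $b_4$ for the Gaussian correlation function, and our proofs give no rate of convergence. We have also left out gravity, the fluctuation determinant, and conditions on the vacuum energy. These would be needed to turn the results into lifetimes for a landscape with $N\sim100$.
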